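# A SHORT CONVERGENCE PROOF FOR A NEWTON–SECANT METHOD FOR SET-VALUED MAPS, WITH CORRECTED HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Newton–secant method of Gaydu, Yacinthe, Nuiro and Pietrus for the inclusion $0\in f(x)+g(x)+F(x)-K$, where $x$ lies in a reflexive Banach space and $K$ is a closed convex cone. We derive their semilocal convergence theorem, with its error bound of order $\frac{1+\sqrt5}{2}$, from one inequality between consecutive steps.

The printed hypotheses are contradictory. We keep them with two corrections: the bound $K_2$ on the derivative of $F$ may be zero, and the first computed step obeys the bound used in the original proof. Without their Fibonacci hypothesis, which is equivalent to $K_2=0$, the same argument gives linear convergence. Examples show that the second correction cannot be omitted and that the superlinear bound can fail when $K_2>0$.

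*2020 Mathematics Subject Classification:* 49J53, 65J15, 65K10.

*Key words:* variational inclusions, Newton–secant method, divided differences, convex processes, semilocal convergence.

## 1. Introduction

The subject of this note is the inclusion

$$0\in f(x)+g(x)+F(x)-K. \tag{1.1}$$

Here $X$ is a reflexive Banach space, $Y$ is a Banach space, $f:X\to Y$ is differentiable, $g:X\to Y$ has divided differences, $F:X\rightrightarrows Y$ has convex values, and $K\subset Y$ is a nonempty closed convex cone.

For $g=0$ and $F=\{0\}$, Robinson [5] extended Newton's method by taking the shortest step that solves the linearized inclusion. For equations $f(x)+g(x)=0$, Cătinaş [1] combined the derivative of $f$ with a divided difference of $g$ and obtained the order $p=\frac{1+\sqrt5}{2}$. Piétrus and Jean-Alexis [4] joined these methods in the case $F=\{0\}$. Gaydu, Yacinthe, Nuiro and Pietrus [2] then allowed a map $F$ that is differentiable in the sense of Nachi and Penot [3]. Their main result [2, Theorem 3.3] asserts convergence to a solution $x^*$, with

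$$\|x^*-x_n\|\le \frac{M\,q^{p^n/\sqrt5}}{q\left(1-q^{p^n(p-1)/\sqrt5}\right)}, \tag{1.2}$$

where $M>0$ and $q\in(0,1)$ depend on the data.

Two points in that statement need correction. First, it takes a *positive* bound $K_2$ for the derivative of $F$ and assumes

$$q^{u_{l-1}}+MK_2\le q^{u_{l-2}}\qquad(l\ge2), \tag{ix}$$

where $(u_l)$ is the Fibonacci sequence with $u_0=u_1=1$. The case $l=2$ gives $K_2\le0$, as does the limit $l\to\infty$. Conversely, (ix) holds when $K_2=0$. Thus the printed theorem is true only because no data satisfy its hypotheses. We make no use of this contradiction, and we allow $K_2\ge0$.

Second, the statement assumes $\|x_2-x_1\|\le\beta$, whereas its proof uses $\|x_2-x_1\|\le\beta-\alpha$. Here $\alpha\le M$ and $\alpha\le\beta\le2\alpha$. With the former bound, the theorem becomes false as soon as $K_2=0$ is admitted or (ix) is deleted (Example 2). We assume $\|x_2-x_1\|\le M$, which follows from the latter bound.

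With these corrections we prove the whole conclusion, including (1.2) with the same constants. The only earlier proof we know is that of [2]. It builds a majorizing sequence and studies it by a three-part induction taken from [1], followed by estimates on Fibonacci numbers and on sums of powers of $q$. Here a single inequality, (3.3), shows that the steps contract by a fixed factor. This gives existence of the iterates and their convergence together, without (ix). When $K_2=0$, the same inequality and $p^2=p+1$ give (1.2).

The ingredients are classical. The comparison with a feasible step comes from Robinson [5] and is also used in [2]. The product recursion for the steps and the form of (1.2) go back to Cătinaş [1]. Proving geometric decay first and the rate afterwards is a standard device; see [7, Lemma 3.1] for a recent instance. Our contribution is the shorter argument, the corrected statement and the examples.

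Section 2 contains two elementary lemmas, Section 3 the algorithm and the proof, and Section 4 the examples.

## 2. Background material

We write $\mathbb B_r(a)$ for the closed ball with center $a$ and radius $r$, and $\mathcal L(X,Y)$ for the space of bounded linear operators. The set $X_0\subset X$ is open. Reflexivity is used only through the standard fact that a nonempty closed convex subset of $X$ contains a point nearest to any given point.

**Definition 2.1.** Divided differences of $g$ of first and second order are bounded linear operators $[x,y;g]:X\to Y$ and $[x,y,z;g]:X\to\mathcal L(X,Y)$, given for distinct points of $X_0$, such that

$$[x,y;g](y-x)=g(y)-g(x),\qquad [x,y,z;g](z-x)=[y,z;g]-[x,y;g].$$

Where $g$ is Fréchet differentiable, one also sets $[x,x;g]=\nabla g(x)$.

**Lemma 2.2.** *Suppose that $\|[x,y,z;g]\|\le K_1$ for all distinct points of $X_0$. Then, for all $x,y,z\in X_0$ such that $[x,y;g]$ is defined,*

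$$\|g(z)-g(y)-[x,y;g](z-y)\|\le K_1\|z-x\|\,\|z-y\|.$$

*Proof.* For distinct points, the vector on the left equals $[x,y,z;g](z-x)(z-y)$. For $z\in\{x,y\}$ it is zero. For $x=y\ne z$, apply the first case to $x_t=y+t(z-y)$ and let $t\downarrow0$, noting that $[x_t,y;g](z-y)=(g(x_t)-g(y))/t$. □

**Definition 2.3.** For $D\in\mathcal L(X,Y)$, let $T_D$ be the convex process $z\mapsto Dz-K$. The inner norm of its inverse is

$$\|T_D^{-1}\|=\sup_{\|y\|\le1}\ \inf\{\|z\| : Dz\in y+K\},\qquad \inf\emptyset=+\infty .$$

The next lemma is a special case of Robinson's perturbation theorem [6]. We prove it by the usual Neumann series.

**Lemma 2.4.** *Let $D,D'\in\mathcal L(X,Y)$ satisfy $\|T_D^{-1}\|\le B$ and $\|D'-D\|\le M_1$, with $BM_1<1$. Then for every $y\in Y$ there is $z\in X$ such that*

$$D'z\in y+K,\qquad \|z\|\le\frac{B}{1-BM_1}\|y\|.$$

*Proof.* The infimum in Definition 2.3 is attained and is positively homogeneous in $y$. Starting from $y_0=y$, we can therefore choose $z_j$ with $Dz_j\in y_j+K$ and $\|z_j\|\le B\|y_j\|$, and put $y_{j+1}=(D-D')z_j$. Then $\|y_j\|\le(BM_1)^j\|y\|$, so $z=\sum_j z_j$ exists and obeys the stated bound. Summing the inclusions $D'z_j\in y_j-y_{j+1}+K$ gives $D'z\in y+K$, because $K$ is a closed convex cone. □

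## 3. Description and convergence of the method

### 3.1. Description of the algorithm

Put $h=f+g$, fix a map $A:X_0\to\mathcal L(X,Y)$, and write

$$D(x,y)=\nabla f(y)+A(y)+[x,y;g],\qquad D_k=D(x_{k-1},x_k).$$

In [2], $A(x)$ is a Nachi–Penot derivative of $F$ at $x$. We shall need only the bounds on $A$ listed in the theorem.

Take $x_0,x_1\in X_0$ for which $D_1$ is defined. For $k\ge1$, the algorithm chooses as $x_{k+1}$ any solution of

$$\text{minimize }\|x-x_k\|\quad\text{subject to}\quad h(x_k)+D_k(x-x_k)\in K-F(x_k). \tag{3.1}$$

**Remark 3.1.** Under the hypotheses below, $K-F(x_k)$ is closed and convex, so (3.1) has a solution whenever it is feasible. It is feasible for $k=1$: take $w\in F(x_1)$ and use (i) to solve $D_1z\in-h(x_1)-w+K$. Thus $x_2$ exists, and $\|x_2-x_1\|$ does not depend on its choice.

If $x_k=x_{k-1}$ for some $k\ge2$, then $x_k$ solves (1.1), and (3.1) gives $x_{k+1}=x_k$ whatever the operator $D_k$ is. In that case we set $D_k=D_1$.

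### 3.2. Convergence analysis

The hypotheses carry the same labels as in [2]. Condition (ix), stated in the Introduction, enters only in part (b).

**Theorem 3.2.** *Let $f$ be Fréchet differentiable on $X_0$, and let $F$ have nonempty convex values on $X_0$. Suppose that there are constants $B,L,M_1,K_1>0$ and $K_2\ge0$ such that:*

- (i) $\|T_{D_1}^{-1}\|\le B$;
- (ii) $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ *for $x,y\in X_0$;*
- (iii) *$g$ is continuous and has divided differences of first and second order on $X_0$;*
- (iv) *$F(x_k)\subset F(x_{k+1})$ whenever $x_{k+1}$ is produced by* (3.1), $k\ge1$;
- (v) $BM_1<1$;
- (vi) *$\|x_1-x_0\|\le M$ and $\|x_2-x_1\|\le M$, where $M=B/(1-BM_1)$;*
- (vii) *$\|[x,y,z;g]\|\le K_1$, $\|A(x)\|\le K_2$ and $\|D(x,y)-D_1\|\le M_1$ for distinct $x,y,z\in X_0$;*
- (viii) *$\theta:=q+MK_2<1$, where $q=M^2\left(\frac L2+2K_1\right)$;*
- (x) *the graph of $x\mapsto K-F(x)$ is closed.*

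*Put $t^*=\|x_1-x_0\|+\|x_2-x_1\|/(1-\theta)$ and assume that $\mathbb B_{t^*}(x_0)\subset X_0$.*

(a) *Problem* (3.1) *is solvable at every step. Every sequence generated by the algorithm stays in $\mathbb B_{t^*}(x_0)$ and converges to a solution $x^*$ of* (1.1), *with*

$$\|x^*-x_n\|\le\frac{\theta^{\,n-1}}{1-\theta}\|x_2-x_1\|\qquad(n\ge1).$$

(b) *If* (ix) *also holds, that is, if $K_2=0$, then* (1.2) *holds for all $n\ge0$.*

*Proof.* (a) Write $d_j=\|x_{j+1}-x_j\|$. Let $k\ge2$, and suppose that $x_0,\dots,x_k$ have been constructed with $d_j\le\theta^{j-1}d_1$ for $1\le j<k$. For $k=2$ this holds by Remark 3.1. These points, and the segments between them, lie in $\mathbb B_{t^*}(x_0)$. Moreover, $d_j\le M$ for $0\le j<k$ by (vi).

By the choice of $x_k$,

$$y_k:=h(x_{k-1})+D_{k-1}(x_k-x_{k-1})\in K-F(x_{k-1}).$$

Taylor's formula for $f$, Lemma 2.2 for $g$ and the bound on $A$ give

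$$\|y_k-h(x_k)\|\le\Big(\frac L2d_{k-1}+K_1(d_{k-1}+d_{k-2})+K_2\Big)d_{k-1}. \tag{3.2}$$

Lemma 2.4, applied to $D_1$ and $D_k$, provides $z$ with $\|z\|\le M\|y_k-h(x_k)\|$ and

$$h(x_k)+D_kz\in y_k+K\subset K-F(x_{k-1})\subset K-F(x_k),$$

the last inclusion by (iv). So $x_k+z$ is feasible for (3.1). Hence $x_{k+1}$ exists, and every choice of it satisfies

$$d_k\le M\|y_k-h(x_k)\|\le\Big(\frac qM\max\{d_{k-1},d_{k-2}\}+MK_2\Big)d_{k-1}\le\theta\,d_{k-1}. \tag{3.3}$$

This completes the induction.

Summing the geometric series shows that $(x_k)$ converges to some $x^*\in\mathbb B_{t^*}(x_0)$ at the stated rate. By (3.3) and the continuity of $h$, we have $(x_{k-1},y_k)\to(x^*,h(x^*))$. Then (x) gives $h(x^*)\in K-F(x^*)$, which is (1.1).

(b) The numbers $\varepsilon_k=q^{p^k/\sqrt5}$, $k\ge-1$, lie in $(0,1)$ and decrease. Since $p^2=p+1$, they satisfy $\varepsilon_k=\varepsilon_{k-1}\varepsilon_{k-2}$. Put $e_k=qd_k/M$. For $k=0,1$ we have $e_k\le q\le\varepsilon_k$, because $p<\sqrt5$. For $k\ge2$, (3.3) with $K_2=0$ gives inductively

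$$e_k\le\max\{e_{k-1},e_{k-2}\}\,e_{k-1}\le\varepsilon_{k-2}\,\varepsilon_{k-1}=\varepsilon_k .$$

As $\varepsilon_{k+1}/\varepsilon_k=\varepsilon_{k-1}\le\varepsilon_{n-1}$ for $k\ge n$, it follows that

$$\|x^*-x_n\|\le\frac Mq\sum_{k\ge n}\varepsilon_k\le\frac Mq\cdot\frac{\varepsilon_n}{1-\varepsilon_{n-1}}.$$

This is (1.2), since $p^{n-1}=p^n(p-1)$. □

**Remark 3.3.** Theorem 3.2 contains [2, Theorem 3.3] with the two corrections of the Introduction. Indeed, the conditions $\|x_1-x_0\|\le\alpha\le M$ and $\|x_2-x_1\|\le\beta-\alpha\le\alpha$ imply (vi). Nonemptiness of $F(x)$ on $X_0$ is part of the definition of Nachi–Penot differentiability, and our other hypotheses appear in [2].

The statement in [2] leaves the radius unspecified, but the particular radius chosen in its proof is also admissible. That radius is $\sum_{k\ge0}\tau_k$, where $\tau_0=\alpha$, $\tau_1=\beta-\alpha$ and

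$$\tau_k=M\Big(\frac L2\tau_{k-1}+K_1(\tau_{k-1}+\tau_{k-2})+K_2\Big)\tau_{k-1}\qquad(k\ge2).$$

The sum is finite, since $\tau_k\le\theta\tau_{k-1}$ as in (3.3). Our proof uses the ball only to keep the iterates, the segments between them and their limit inside $X_0$. By (3.2) and the first inequality of (3.3), the bound $d_k\le\tau_k$ passes through the same induction. So $\sum_k\tau_k$ may replace $t^*$.

## 4. Numerical examples

In all three examples $X=Y=X_0=\mathbb R$ and $g=0$. The ball condition then holds for every radius, and any $K_1>0$ is allowed in (vii). All computations are exact.

**Example 1.** *The hypotheses of Theorem 3.2(b) can be met.* Take

$$f(x)=4x+\cos x,\quad F\equiv[0,1],\quad A=0,\quad K=\mathbb R_-,\quad x_0=\tfrac13,\quad x_1=0.$$

Then $D_1=4$ and $x_2=-\frac14$. All hypotheses hold with $B=K_1=\frac14$, $L=M_1=1$ and $K_2=0$, which give $M=\frac13$ and $q=\frac19$.

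**Example 2.** *The printed bound $\|x_2-x_1\|\le\beta$ is insufficient.* Take $K=\{0\}$, $F\equiv\{0\}$ and $A=0$, so that (3.1) is Newton's method. Let $f(0)=-3$, and let $f'$ be the piecewise affine interpolant of the values below, extended by constants outside $[-2,3]$.

| $x$ | $-2$ | $0$ | $3/2$ | $3$ |
|---|---|---|---|---|
| $f'(x)$ | $4$ | $1$ | $3$ | $1$ |

Integration gives $f(-2)=-8$ and $f(3)=3$. From $x_0=-3$ and $x_1=-2$, the only sequence generated by the algorithm is

$$-3,\ -2,\ 0,\ 3,\ 0,\ 3,\ \dots,$$

which does not converge.

Now choose

$$B=\tfrac14,\quad M_1=3,\quad L=\tfrac32,\quad K_1=\tfrac1{16},\quad\alpha=1,\quad\beta=2 .$$

Then $M=1$, $q=\frac78$, $|x_1-x_0|=\alpha=M$ and $|x_2-x_1|=\beta=2\alpha$. With $K_2=0$, all ten conditions printed in [2, Theorem 3.3] hold. With $0<K_2<\frac18$, all of them hold except (ix). So the bound on $\|x_2-x_1\|$ needs correction whether one admits $K_2=0$ or deletes (ix).

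**Example 3.** *For $K_2>0$ the convergence may be only linear.* Fix an integer $N\ge12$ and put $\eta=1/(N-1)$. Take $f(x)=x$, $K=\{0\}$ and $F(x)=\{a(x)\}$, where

$$a(x)=-\frac{\eta}{2\pi}\,x^2\sin\frac{2\pi}{x}\quad(x\ne0),\qquad a(0)=0.$$

The function $a$ is differentiable, so $A=a'$ is the Nachi–Penot derivative of $F$. We have $a'(0)=0$ and

$$a'(x)=\eta\cos\frac{2\pi}x-\frac\eta\pi\,x\sin\frac{2\pi}x\qquad(x\ne0),$$

whence $|a'|\le3\eta$. At the points $N^{-k}$, $k\ge0$, we have $a=0$ and $a'=\eta$. Starting from $x_0=1$ and $x_1=1/N$, the constraint in (3.1) therefore reads $x_k+(1+\eta)(x-x_k)=0$. Thus $x_k=N^{-k}$ and $F(x_k)=\{0\}$ for all $k$, and (iv) holds.

Choose $B=1$, $M_1=4\eta$ and $K_2=3\eta$, so that $M=1/(1-4\eta)>1$, and let $L=K_1=1/(5M^2)$. Then $q=\frac12$ and $MK_2=3/(N-5)<\frac12$. All hypotheses of Theorem 3.2(a) hold. Yet the error is exactly $N^{-n}$, so (1.2) fails for large $n$, whatever constant replaces $M$.

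## 5. Concluding remarks

Under the hypotheses of Theorem 3.2, both the convergence of the method and its rate follow from (3.3). The Fibonacci hypothesis of [2] is not needed for convergence. Its effect is to force $A=0$ on $X_0$, which removes the linear term from (3.3). Example 3 shows that a superlinear theorem allowing $A\ne0$ requires some further assumption.
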